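# Limits of Exact Estimation from Scalar DREM Equations with Kreisselmeier Extension and Multisine Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares recovers the parameters of a persistently excited linear regression equation (LRE) when the perturbation is uncorrelated with the regressor. This paper asks whether that property survives dynamic regressor extension and mixing (DREM). The question is answered for Kreisselmeier's extension with a fixed pole and persistently exciting multisine regressors with $n$ entries and $N$ spectral lines. If $N=n$, the averaging law of Glushchenko and Lastochkin is exact for uncorrelated perturbations. If $N>n$, every band four times as wide as the top regressor frequency contains a sinusoid that biases this law, and the exact decay exponent of the largest bias in the band is found. If $N>n\ge2$, no law that sees only one scalar equation, linear or not, is exact for the regressor and all its orthogonal transforms. For almost all amplitudes this holds even for perturbations that share no frequency with the regressor. A consequence for state observation and closed-form examples are given.

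## I. Preliminaries

**Definition 1.** *A multisine is a finite sum $f(t)=\sum_\nu f[\nu]e^{\mathrm i\nu t}$ with real $\nu$. The numbers $\nu$ with $f[\nu]\ne0$ are its spectral lines. A sinusoid has two lines, and a constant has one.*

**Definition 2.** *A regressor $\varphi$ is persistently exciting ($\varphi\in\mathrm{PE}$) if $\int_t^{t+T}\varphi\varphi^{\mathrm T}ds\ge\alpha I_n$ for some $T,\alpha>0$ and all $t\ge0$.*

**Definition 3.** *A signal is admissible if it is a real multisine (its steady state) plus a continuous, exponentially decaying term. An admissible $w$ is uncorrelated with a multisine $\varphi$ if $\varphi w$ has zero mean or, equivalently, a bounded primitive. It is separated from $\varphi$ if its steady state and $\varphi$ have no common line.*

**Notation.** The mean is $\langle f\rangle=\lim_{t\to\infty}t^{-1}\int_0^tf\,ds$, and $f[\nu]=\langle fe^{-\mathrm i\nu t}\rangle$. For a multisine, $\partial^{-1}f$ is the zero-mean primitive of $f-\langle f\rangle$. The coordinate vectors are $e_j$, and $\mathrm{adj}$ is the adjugate. Transposition never includes conjugation.

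## II. Introduction

Adaptive controllers and observers commonly rest on an LRE

$$y(t)=\varphi^{\mathrm T}(t)\theta+w(t),\tag{1}$$

in which $y\in\mathbb R$ and $\varphi\in\mathbb R^n$ are measured, while the constant $\theta$ and the perturbation $w$ are unknown. DREM [2] treats (1) in two steps. Kreisselmeier's filters [3], with $l>0$ and zero initial conditions, come first:

$$\dot Y=-lY+\varphi y,\qquad\dot\Phi=-l\Phi+\varphi\varphi^{\mathrm T}.\tag{2}$$

They give $Y=\Phi\theta+W$ with $\dot W=-lW+\varphi w$. Mixing then produces one equation per parameter:

$$\mathcal Y_j=\Delta\theta_j+\mathcal W_j,\qquad\Delta=\det\Phi,\quad\mathcal Y=\mathrm{adj}\{\Phi\}Y,\quad\mathcal W=\mathrm{adj}\{\Phi\}W.\tag{3}$$

If $\varphi\in\mathrm{PE}$, then $\Delta$ is bounded away from zero after some time $T$ [4]. Glushchenko and Lastochkin [1] proposed to divide (3) by $\Delta$ dynamically and average the quotient:

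$$\dot{\hat\theta}_j=-\frac{\hat\theta_j-\hat\kappa\mathcal Y_j}{t+k_j},\qquad\dot{\hat\kappa}=-\gamma\Delta(\Delta\hat\kappa-1)-\dot\Delta\hat\kappa^2.\tag{4}$$

The following is known about the error $\tilde\theta=\hat\theta-\theta$ under persistent excitation.

**P1.** Least squares applied to (1) gives $\tilde\theta\to0$ if $\varphi w$ has a bounded primitive; see [5, Section III].

**P2.** The law (4) gives $\tilde\theta_j\to0$ if $\gamma$ satisfies an inequality along the trajectory and both $\mathcal W_j$ and $\int\Delta^{-1}\mathcal W_j$ are bounded [1]. The guarantees for the nonlinear laws of [8], [9] are also stated in terms of $\mathcal W_j$.

**P3.** Guarantees in terms of $w$ are available if (2) is replaced. Under independence assumptions, a long sliding window makes the error small [6], [7], and instrumental variables with averaging before mixing make it vanish for linear plants [5].

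It is remarked in [6] that extension and mixing may prevent the conditions in P2 from holding. To the author's knowledge, it has not been determined when this happens, or whether a better law for (3) could avoid it. Averaging is also known to leave a bias in stochastic and quasi-stochastic approximation, where sufficient conditions for its absence are available [10], [11].

## III. Problem Statement

Throughout, $l>0$ is fixed and the regressor is a real multisine:

$$\varphi(t)=\sum_{k=1}^Na_ke^{\mathrm i\omega_kt}\in\mathrm{PE},\qquad a_k\ne0,\quad\omega_1>\dots>\omega_N=-\omega_1.\tag{5}$$

The frequencies need not be commensurate. Persistent excitation means that the $a_k$ span $\mathbb C^n$, so $N\ge n$ and $R=\langle\varphi\varphi^{\mathrm T}\rangle>0$; cf. [13].

A *scalar law* is any rule that computes $\hat\theta_j$ from the index $j$ and the trajectories of $\Delta$ and $\mathcal Y_j$. Examples are (4) and the usual gradient DREM law. A law is *exact for $\varphi$* if $\tilde\theta\to0$ for every $\theta$ and every uncorrelated admissible $w$. The aim is to answer two questions.

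**Q1.** For which regressors is (4) exact, and which sinusoids bias it otherwise?

**Q2.** When is some scalar law exact for all the regressors $U\varphi$ with $U$ orthogonal?

**Remark 1.** *The matrix $U$ changes neither $\Delta$, the spectrum nor the excitation level. It is included so that $\varphi$ itself cannot be built into the law.*

## IV. Main Result

Let $\Psi$ be the steady state of $\Phi$. It is uniformly positive definite on $\mathbb R$ and extends to complex $t$. Define

$$D=\det\Psi,\quad P=\Psi^{-1},\quad G(t)=\int_0^\infty e^{-ls}P(t+s)\,ds,\quad\zeta=G\varphi.\tag{6}$$

The first theorem shows that (4) is an instrumental variable method with instrument $\zeta$.

**Theorem 1.** *Let (5) hold, let $w$ be continuous and bounded, and let $\gamma$, $\hat\kappa(0)$, $k_j$ be any positive numbers. Then (4) has a solution for all $t\ge0$, and*

$$(t+k_j)\tilde\theta_j(t)=\int_0^t\zeta_jw\,ds+O(1),\qquad\int_T^t\Delta^{-1}\mathcal W_j\,ds=\int_0^t\zeta_jw\,ds+O(1).\tag{7}$$

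*The same holds if an exponentially decaying term is added to the regressor.*

*All proofs are in the Appendix.*

The gain inequality in P2 is therefore unnecessary when $\hat\kappa(0)>0$. Let $b(\nu)$ be the maximum over the phase $\phi$ of $\lim\|\tilde\theta(t)\|$ for $w=\cos(\nu t+\phi)$. The next theorem answers Q1.

**Theorem 2.** *Let (5) hold, and tune (4) as in Theorem 1.*

**S1)** *If $N=n$, then $\zeta=R^{-1}\varphi$ for every $l$. Hence $\tilde\theta=O(1/t)$ for every uncorrelated admissible $w$.*

**S2)** *If $N>n$, every closed interval of length $4\omega_1$ in $[0,\infty)$ contains a frequency with $b(\nu)>0$. Moreover,*

$$\lim_{\omega\to\infty}\frac1\omega\ln\max_{|\nu-\omega|\le2\omega_1}b(\nu)=-d,\qquad d=\inf\{|\mathrm{Im}\,t|:D(t)=0\}\in(0,\infty).\tag{8}$$

Thus a regressor with more lines than identification requires makes (4) sensitive to frequencies arbitrarily far above its spectrum. Statement S1 is similar in spirit to Bayard's criterion for a gradient law with a harmonic regressor to be time invariant [12].

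The third theorem answers Q2. For $n\ge2$ the obstacle lies in the scalar equations themselves.

**Theorem 3.** *Let (5) hold.*

**S1)** *If $n=1$ or $N=n$, one scalar law is exact for all $U\varphi$, with error $O(1/t)$.*

**S2)** *If $N>n\ge2$, no such law exists. More precisely, there are an index $j$, an orthogonal $U$ and two experiments $(U\varphi,\theta,w)$, $(\varphi,\theta',w')$ with uncorrelated admissible perturbations such that*

$$\Delta(t)=\Delta'(t),\quad\mathcal Y_j(t)=\mathcal Y_j'(t)\quad\forall t\ge0,\qquad\theta_j\ne\theta_j'.\tag{9}$$

**S3)** *Fix $l$ and the frequencies, with $N>n\ge2$. For Lebesgue-almost all amplitudes in (5), S2 holds with $U$ the swap of the first two entries and with $w,w'$ separated from $\varphi$.*

Since (9) includes the transient, it covers nonlinear, finite-time and noncausal laws alike. By P1, least squares on the unmixed data recovers both $\theta$ and $\theta'$.

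**Remark 2.** *The frequencies with $b(\nu)>0$ are integer combinations of the $\omega_k$. They form a countable set, but such harmonics are what unmodelled nonlinearities generate. Theorem 3 does not restrict laws that also use $\varphi$, $\Phi$ or several entries of $\mathcal Y$, nor the modified extensions in P3.*

## V. Application to State Observation

Consider the following single-output case of the system and observer of [1]:

$$\begin{gathered}\dot x=Ax+f(y,u)+\Gamma(u)\theta,\qquad y=Cx+\delta,\\ \dot\chi=A_K\chi+Ky+f(y,u),\qquad\dot\Omega=A_K\Omega+\Gamma(u),\qquad\hat x=\chi+\Omega\hat\theta.\end{gathered}$$

Assume that solutions exist for all $t\ge0$, that $A_K=A-KC$ is Hurwitz, and that $\Gamma(u(t))$ is a multisine. The error $e=\chi+\Omega\theta-x$ of an observer that knows $\theta$ obeys $\dot e=A_Ke+K\delta$, and

$$y-C\chi=C\Omega\theta+w,\qquad w=\delta-Ce,\qquad\hat x-x-e=\Omega\tilde\theta.$$

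The transfer function from $\delta$ to $w$ is $\det(sI-A)/\det(sI-A_K)$. Let the steady state of $(C\Omega)^{\mathrm T}$ satisfy (5), and compute $\hat\theta$ from this LRE by (2)–(4). Theorems 1 and 2 give two cases.

- If $N=n$, then $\hat x-x-e\to0$ for every separated admissible noise $\delta$.
- If $N>n$, every band of width $4\omega_1$ above $\omega_1$ and the spectral radius of $A$ contains a sinusoidal noise for which $\hat x-x-e\not\to0$.

## VI. Examples

Take the regressor $\varphi=[\sin t\;\;1]^{\mathrm T}$ and the pole $l=1$ used in [1], so that $n=2$ and $N=3$. Then

$$\Psi_{11}=\tfrac12-\tfrac{\cos2t+2\sin2t}{10},\quad\Psi_{12}=\tfrac{\sin t-\cos t}2,\quad\Psi_{22}=1,\quad D=\tfrac{5-2\cos2t+\sin2t}{20}.$$

Hence $d=\frac12\ln(2+\sqrt5)$ and

$$D^{-1}=\sqrt{20}\Big(1+2\,\mathrm{Re}\sum_{k\ge1}\lambda^ke^{2\mathrm ikt}\Big),\qquad\lambda=\Big(1-\tfrac2{\sqrt5}\Big)(2+\mathrm i).$$

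### A. Bias without common frequencies

For $w=\sin5t$, the steady state of $\mathcal W_1$ is

$$\frac52\,\mathrm{Re}\Big(\frac{e^{4\mathrm it}}{-10+28\mathrm i}-\frac{e^{6\mathrm it}}{40+18\mathrm i}\Big).$$

It shares no frequency with $D$, yet $\tilde\theta_1\to\langle\mathcal W_1/D\rangle\approx-0.019$. The frequency criterion in [1, Remark 2] is therefore not sufficient. The relevant spectrum is that of $\Delta^{-1}$.

### B. Two experiments with the same scalar equation

Let

$$\theta_1=1,\qquad w=\tfrac32\cos3t+\tfrac43\sin3t+\tfrac{21}{50}\cos5t+\tfrac{11}{25}\sin5t,$$

$$\theta_2'=0,\qquad w'=\tfrac{10}3\cos2t+\tfrac23\cos4t+3\sin4t.$$

Both perturbations are separated from $\varphi$. Substitution in (2), (3) shows that $\mathcal Y_1$ and $\mathcal Y_2'$ have the same steady state,

$$\frac14+\frac{\cos2t+2\sin2t}8-\frac{29\cos4t-37\sin4t}{260}-\frac{17\cos6t-6\sin6t}{520}.$$

The law (4) tends to approximately $1.072$ in both cases, while the true values are $1$ and $0$.

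## VII. Conclusion

For the extension (2) and persistently exciting multisine regressors, the averaging law is exact if and only if $N=n$. Some scalar law is exact in the sense of Q2 if and only if $N=n$ or $n=1$. In the remaining cases the extension must be changed, or more than one scalar equation's data must be used. The corresponding classification for other extensions, including the finite-excitation scheme of [1], remains open.

## Appendix

Put $H=G\Psi$. The matrix $G$ is symmetric, so (2) and (6) give

$$\dot P=lP-P\varphi\varphi^{\mathrm T}P,\quad\dot G=lG-P,\quad\dot H=\zeta\varphi^{\mathrm T}-I_n,\quad\Psi\zeta=H^{\mathrm T}\varphi.\tag{A1}$$

**Proof of Theorem 1.** Let $\dot\varepsilon=-\gamma\Delta\varepsilon(\varepsilon+\Delta)$ with $\varepsilon(0)=1/\hat\kappa(0)$. Since $\Delta\ge0$,

$$0<\varepsilon(t)\le\varepsilon(0)\exp\Big(-\gamma\int_0^t\Delta^2ds\Big).$$

Differentiation shows that $\hat\kappa=1/(\Delta+\varepsilon)$ solves (4). As $\Phi-\Psi$ decays exponentially, so do $\hat\kappa\Delta-1$ and $\hat\kappa\,\mathrm{adj}\{\Phi\}-P$.

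Consequently, both $\frac d{dt}[(t+k_j)\tilde\theta_j]=\hat\kappa\mathcal Y_j-\theta_j$ and $\Delta^{-1}\mathcal W_j$ equal $(PW)_j$ up to exponentially decaying terms. By (A1),

$$PW=\zeta w-\tfrac d{dt}(GW),$$

and $GW$ is bounded. Integration gives (7). A decaying term in the regressor adds only decaying terms to these relations. ∎

**Adapted coordinates.** The identities (A1) are preserved by any invertible complex substitution $\varphi\to L\varphi$, under which $\Psi\to L\Psi L^{\mathrm T}$, $R\to LRL^{\mathrm T}$ and $\zeta\to L^{-\mathrm T}\zeta$. Row reduction gives *adapted coordinates*, in which

$$\varphi_j=e^{\mathrm i\nu_jt}+\text{lower frequencies},\qquad\omega_1=\nu_1>\dots>\nu_n.$$

Write $\bar j=n+1-j$ and $\sigma=\sum_j\nu_j$. The Cauchy matrix $\mathcal C_{jk}=1/(l+\mathrm i(\nu_j+\nu_k))$ is invertible.

Let $\mathcal F$ be the field of quotients of multisines. Along $t=-\mathrm i\tau$, $\tau\to+\infty$, each nonzero $f\in\mathcal F$ satisfies $f\sim f_0e^{\mathrm i\mu t}$ with $f_0\ne0$ and a real $\mu=:\deg f$. The quotient rule gives $lf-\dot f\sim(l-\mathrm i\mu)f$, so the operator $l-d/dt$ is injective on $\mathcal F$ and preserves degrees. All $o(1)$ terms refer to this limit.

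**Lemma 1.** *If $N>n$, then $\nu_j+\nu_{\bar j}\ge0$, $\sigma>0$ and $\deg D=2\sigma$. In adapted coordinates,*

$$P_{jk}=\big((\mathcal C^{-1})_{jk}+o(1)\big)e^{-\mathrm i(\nu_j+\nu_k)t}.\tag{A2}$$

*Proof.* The complex span $V$ of the entries of $\varphi$ is $n$-dimensional and closed under conjugation. The span of $\varphi_j,\dots,\varphi_n$ has dimension $n+1-j$ and frequencies at most $\nu_j$. The conjugate of the span of $\varphi_{\bar j},\dots,\varphi_n$ has dimension $j$ and frequencies at least $-\nu_{\bar j}$. These subspaces share a nonzero element, so $-\nu_{\bar j}\le\nu_j$.

Equality puts $e^{\mathrm i\nu_jt}$ in $V$, so equality for all $j$ would give $N=n$. Hence $\sigma>0$. The rest follows from $\Psi_{jk}=(\mathcal C_{jk}+o(1))e^{\mathrm i(\nu_j+\nu_k)t}$. ∎

**Lemma 2.** *If $D(t_*)=0$, no meromorphic solution of $\dot G=lG-P$ near $t_*$ makes $G\varphi$ holomorphic at $t_*$.*

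*Proof.* Suppose one does, and put $x=t-t_*$. Choose complex coordinates in which $e_1,\dots,e_q$ span $\ker\Psi(t_*)$ and $\varphi_j=x^{m_j}(1+O(x))$ for $j\le q$, with $0\le m_1<\dots<m_q$. By symmetry, the lower right block of $\Psi(t_*)$ is invertible. The equation $\dot\Psi=-l\Psi+\varphi\varphi^{\mathrm T}$ gives

$$\Psi_{jk}=x^{m_j+m_k+1}(\Lambda_{jk}+O(x))\quad(j,k\le q),\qquad\Psi_{jk}=O(x^{m_j+1})\quad(j\le q<k),$$

where the matrix $\Lambda_{jk}=1/(m_j+m_k+1)$ is positive definite. Block inversion yields

$$P_{1k}=x^{-m_1-m_k-1}\big((\Lambda^{-1})_{1k}+O(x)\big)\quad(k\le q),\qquad P_{1k}=O(x^{-m_1})\quad(k>q).$$

For meromorphic $f$, the function $lf-\dot f$ never has a simple pole. Applied to $G_{11}$, this excludes $m_1=0$. Comparing leading terms in $lG_{1k}-\dot G_{1k}=P_{1k}$ now gives

$$(G\varphi)_1=x^{-m_1}\big(r(m_1)+O(x)\big),\qquad r(\xi)=\sum_{k\le q}\frac{(\Lambda^{-1})_{1k}}{\xi+m_k}.$$

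The numerator of $r$ has degree at most $q-1$, and $r(m_j+1)=\delta_{1j}$. Its only zeros are therefore $m_2+1,\dots,m_q+1$. So $r(m_1)\ne0$ and $G\varphi$ has a pole, a contradiction. ∎

**Proof of Theorem 2. S1)** Choose coordinates with $\varphi_j=e^{\mathrm i\omega_jt}$. Then $P_{jk}=(\mathcal C^{-1})_{jk}e^{-\mathrm i(\omega_j+\omega_k)t}$ exactly, and $G_{jk}=\mathcal C_{kj}P_{jk}$. Hence $\zeta_j=e^{-\mathrm i\omega_jt}=\varphi_{\bar j}$. Here $R$ is the matrix of the permutation $j\leftrightarrow\bar j$, so $\zeta=R^{-1}\varphi$. The rate follows from (7).

**S2)** By (7), the limiting error is $\mathrm{Re}(e^{-\mathrm i\phi}\zeta[\nu])$. Thus $\|\zeta[\nu]\|/\sqrt2\le b(\nu)\le\|\zeta[\nu]\|$. For $\omega\ge2\omega_1$ define

$$B(\omega)=\sum_{|\nu-\omega|\le2\omega_1}\|\zeta[\nu]\|.$$

*Step 1: upper bound.* By Lemma 1, $D$ is a nonconstant real multisine. It has complex zeros by Hadamard's factorization theorem, so $d<\infty$. It is uniformly continuous in horizontal strips and bounded away from zero on $\mathbb R$, so $d>0$.

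Express the $\omega_k$ as integer combinations of rationally independent frequencies. The limits of time shifts of $\varphi$ are then parametrized by a torus. By Hurwitz's theorem, none of their determinants vanishes in $|\mathrm{Im}\,t|<d$. So for $0\le\tau<d$, the function $P(t-\mathrm i\tau)$ comes from a real-analytic function on the torus. Its Fourier coefficients $P[\nu]e^{\nu\tau}$ decay exponentially in the lattice index.

Introduce the submultiplicative norm $\|f\|_\tau=\sum_\nu\|f[\nu]\|e^{\nu\tau}$. Since $G[\nu]=P[\nu]/(l-\mathrm i\nu)$,

$$\|P\|_\tau,\ \|\zeta\|_\tau<\infty\quad(0\le\tau<d),\qquad\sum_\nu\|\zeta[\nu]\|^\epsilon<\infty\quad(\epsilon>0).\tag{A3}$$

In particular, $\limsup\omega^{-1}\ln B(\omega)\le-d$.

By compactness, some limit of shifts has a determinant that vanishes at $t_*=-\mathrm id$. Replace $\varphi$ by this limit, which changes neither $d$ nor any $\|\zeta[\nu]\|$. Then *$\zeta$ does not continue holomorphically to $t_*$*. Otherwise $H$ would continue as well by (A1), and $G=HP$ would contradict Lemma 2.

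*Step 2: one band controls all higher frequencies.* For $\nu>\omega_1$, the last two identities in (A1) give

$$\sum_{j,k}\Big(\frac1{l+\mathrm i(\omega_j+\omega_k)}-\frac1{\mathrm i(\nu-\omega_k)}\Big)a_ja_k^{\mathrm T}\,\zeta[\nu-\omega_j-\omega_k]=0.\tag{A4}$$

Let $\zeta_+$ be the part of $\zeta$ with frequencies above $\omega$. Let $H_+$ be the zero-mean primitive of $\zeta_+\varphi^{\mathrm T}$, and put $r=\Psi\zeta_+-H_+^{\mathrm T}\varphi$.

The coefficient $r[\nu]$ is the sum in (A4) restricted to $\nu-\omega_j-\omega_k>\omega$. For $\nu>\omega$, replace it by minus the sum of the other terms. After this replacement, every term that occurs has $\nu-\omega_k>\omega_1$, and both $\nu$ and the argument of $\zeta$ lie within $2\omega_1$ of $\omega$. Hence $\|r\|_\tau\le Ke^{\omega\tau}B(\omega)$. Here and below, $K$ denotes constants independent of $\omega$.

Now $\zeta_+=Pr+PH_+^{\mathrm T}\varphi$ and $\|H_+\|_\tau\le K\|\zeta_+\|_\tau/\omega$. For fixed $\tau\in[0,d)$ and all large $\omega$, it follows that

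$$\|\zeta_+\|_\tau\le Ke^{\omega\tau}B(\omega).\tag{A5}$$

*Step 3: no band is empty.* Suppose $B(\omega)=0$ for some $\omega\ge2\omega_1$. Then $r=0$, and therefore

$$\tfrac d{dt}(\Psi H_+)=-l\Psi H_++\varphi\zeta_+^{\mathrm T}\Psi+\Psi\zeta_+\varphi^{\mathrm T}.$$

The skew part of $\Psi H_+$ solves $\dot X=-lX$ and is bounded on $\mathbb R$, so it vanishes. Thus $G_+=H_+P$ is symmetric, and $G_+\varphi=PH_+^{\mathrm T}\varphi=\zeta_+$. Differentiation gives $\dot G_+=lG_+$, and boundedness forces $G_+=0$.

So $\zeta_+=0$. Being real, $\zeta$ then has all its frequencies in $[-\omega,\omega]$ and is entire. This contradicts Step 1.

*Step 4: lower bound.* This step adapts Ostrowski's overconvergence argument [14]. Suppose $B(\omega)\le e^{-(d+\epsilon)\omega}$ along a sequence $\omega\to\infty$, with $\epsilon>0$. Put $S_\omega=\zeta-\zeta_+$, which is holomorphic in $\mathrm{Im}\,t<0$.

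Take $0<\varrho<d/3$ so small that $t_*$ is the only zero of $D$ in $|t-t_*|\le3\varrho$. By (A3) with $\tau=d-\varrho$, we have $\|S_\omega(t)\|\le Ke^{3\varrho\omega}$ for $|t-t_*|\le2\varrho$.

Substitute $t=t_*+\mathrm i\varrho e^z$. The linear equation for $G$ continues $\zeta$ to a bounded holomorphic function on the rectangle $|\mathrm{Re}\,z|<\ln2$, $|\mathrm{Im}\,z|<4$. Hence $\|\zeta-S_\omega\|\le Ke^{3\varrho\omega}$ there. On the segment $z\in[0,\frac12]$, (A5) with $\tau=d-\varrho$ gives $\|\zeta-S_\omega\|\le Ke^{-\epsilon\omega}$.

By the two-constants theorem [15], there is an absolute $h\in(0,1)$ such that a holomorphic function bounded by $M$ on this rectangle and by $m\le M$ on this segment is bounded by $m^hM^{1-h}$ on $[-\mathrm i\pi,\mathrm i\pi]$. Thus

$$\|\zeta-S_\omega\|\le Ke^{(3\varrho-h\epsilon)\omega}\quad\text{on }|t-t_*|=\varrho.$$

Choose $\varrho<h\epsilon/3$. The $S_\omega$ converge uniformly on the circle and hence inside it. Their limit continues $\zeta$ to $t_*$, which is impossible.

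Therefore $\omega^{-1}\ln B(\omega)\to-d$. Finally, if $m(\omega)$ is the largest term of $B(\omega)$, then (A3) gives $m\le B\le K_\epsilon m^{1-\epsilon}$ for every $\epsilon\in(0,1)$. This proves (8). ∎

**Lemma 3.** *Let $N>n\ge2$, and define*

$$r_j(x)=\prod_{k\ne j}\frac{x-\nu_k}{\nu_j-\nu_k}\ \prod_{k=1}^n\frac{l+\mathrm i(\nu_j+\nu_k)}{l+\mathrm i(x+\nu_k)}.$$

*(a) Let $g\in\mathcal F^n$ satisfy $\dot g=lg-\rho Pc$, where $\rho\in\mathcal F$, $\rho\sim\rho_0e^{\mathrm i\mu t}$, and the constant vector $c$ has last nonzero entry $c_j$ in adapted coordinates. Then*

$$\varphi^{\mathrm T}g=\big(\rho_0c_jr_j(\nu_j-\mu)+o(1)\big)e^{\mathrm i(\mu-\nu_j)t}.$$

*In particular, if $j=n$ and $\mu>0$, then $\deg\varphi^{\mathrm T}g=\mu-\nu_n$.*

*(b) No $\rho\in\mathcal F$ and $X\in\mathcal F^{n\times n}$ satisfy $\dot X=lX-\rho P$ and $X\varphi=R^{-1}\varphi$.*

*Proof.* (a) By (A2) and the action of $l-d/dt$ on leading terms,

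$$g_k=\Big(\frac{\rho_0c_j(\mathcal C^{-1})_{jk}}{l+\mathrm i(\nu_j-\mu+\nu_k)}+o(1)\Big)e^{\mathrm i(\mu-\nu_j-\nu_k)t}.$$

The function $\sum_k(\mathcal C^{-1})_{jk}/(l+\mathrm i(x+\nu_k))$ equals $\delta_{jm}$ at $x=\nu_m$ and has a numerator of degree at most $n-1$. So it is $r_j(x)$. The last claim holds because $r_n$ has no zero below $\nu_n$.

(b) Work in adapted coordinates, with the symmetric matrix $Q=R^{-1}$. If $\rho=0$, then $X=0$, which is impossible. Otherwise apply (a) to row $j$ of $X$, with $c=e_j$. It gives $\deg(Q\varphi)_j\le\mu-\nu_j$, so $Q_{jk}=0$ whenever $\nu_j+\nu_k>\mu$.

An invertible matrix has no zero block of size $j\times(n+1-j)$. Hence $\nu_j+\nu_{\bar j}\le\mu$ for all $j$, and $\mu>0$ by Lemma 1. The last row then gives $\mu-\nu_n=\deg(Q\varphi)_n\le\nu_1$. Thus $\mu=\nu_1+\nu_n$, and (a) yields

$$Q_{1n}=\rho_0r_1(-\nu_n),\qquad Q_{n1}=\rho_0r_n(-\nu_1)\ne0.$$

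Let $\psi(x)=|x|/|l+\mathrm ix|$, which strictly increases with $|x|$. The product formula gives

$$\left|\frac{Q_{1n}}{Q_{n1}}\right|=\prod_{k=2}^n\frac{\psi(\nu_n+\nu_k)}{\psi(\nu_1+\nu_{\bar k})}\cdot\frac{\psi(\nu_{\bar k}-\nu_n)}{\psi(\nu_1-\nu_k)}.$$

In the first fraction, $\nu_n+\nu_k<\nu_1+\nu_{\bar k}$, and the two arguments sum to at least $\mu>0$. So that fraction is less than one. The second is at most one, because $0<\nu_{\bar k}-\nu_n\le\nu_1-\nu_k$. This contradicts the symmetry of $Q$. ∎

**Proof of Theorem 3. S1)** For $N=n$, use (4) and Theorem 2. For $n=1$, use $\hat\theta=\int_0^t\mathcal Y\,ds/(1+\int_0^t\Delta\,ds)$. Here $l\int_0^t\mathcal W\,ds=\int_0^t\varphi w\,ds-W$ is bounded, while the denominator grows linearly.

**S2)** *Step 1: a family of experiments.* The construction runs the usual forgetting-factor least squares equation backwards, from the estimate to the output. Put

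$$\hat p=\mathrm{adj}\{\Phi\}\varphi,\quad p=\mathrm{adj}\{\Psi\}\varphi,\quad H_0=\partial^{-1}(R^{-1}\varphi\varphi^{\mathrm T}),\quad\beta=H_0p-DR^{-1}\varphi.$$

Let $s$ be an admissible scalar signal with $\langle ps\rangle=0$, and let $\vartheta$ be any primitive of $\hat ps$. Then $\vartheta$ is admissible, and so is

$$y=\Delta s+\varphi^{\mathrm T}\vartheta.$$

We have $\frac d{dt}(\Phi\vartheta)=-l\Phi\vartheta+\varphi y$ and $\Phi(0)=0$. Hence $Y=\Phi\vartheta$ for all $t\ge0$.

Define $\theta=R^{-1}\langle\varphi y\rangle$ and $w=y-\varphi^{\mathrm T}\theta$, so that $w$ is admissible and uncorrelated. Using $R^{-1}\varphi\varphi^{\mathrm T}=I_n+\dot H_0$ and integrating by parts, we obtain

$$\mathcal Y=\Delta\vartheta,\qquad\theta=\langle\vartheta\rangle-\langle\beta s\rangle.\tag{A6}$$

*Step 2: matching two experiments.* For a real unit vector $c$, write $p_c=c^{\mathrm T}p$ and $\beta_c=c^{\mathrm T}\beta$. Suppose that for some $j$,

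$$q:=\beta_cp_j-\beta_jp_c\notin\mathrm{span}\{p_kp_j,\ p_kp_c:\ 1\le k\le n\}.\tag{A7}$$

Let $\eta\ne0$ be the component of $q$ orthogonal to this span in the inner product $\langle fg\rangle$. Apply Step 1 to $s=\eta\hat p_j$ and $s'=\eta\,c^{\mathrm T}\hat p$.

The signals $c^{\mathrm T}\vartheta$ and $\vartheta'_j$ have the same derivative, so the primitives can be chosen to make them equal. By (A6),

$$c^{\mathrm T}\mathcal Y\equiv\mathcal Y'_j,\qquad\theta_j'-c^{\mathrm T}\theta=\langle q\eta\rangle>0.$$

Let $U$ be orthogonal with $j$-th row $c^{\mathrm T}$. Rewriting the first experiment as $(U\varphi,U\theta,w)$ preserves $\Delta$ and replaces $\mathcal Y$ by $U\mathcal Y$. This gives (9).

*Step 3: (A7) holds for some $c$ and $j$.* By (A1), $\langle pp^{\mathrm T}/D^2\rangle=l\langle P\rangle>0$, so the entries of $p$ are linearly independent. They are analytic, so there are real $t_1,\dots,t_{n-1}$ at which the vectors $p(t_k)$ are independent and have no zero entry. Choose $c$ orthogonal to these vectors.

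If (A7) fails for every $j$, there are real vectors $\alpha_j,\alpha_j'$ with

$$(\beta_c+\alpha_j^{\mathrm T}p)\,p_j=(\beta_j+\alpha_j'^{\mathrm T}p)\,p_c.$$

At $t_k$ this reads $\alpha_j^{\mathrm T}p(t_k)=-\beta_c(t_k)$. So $\alpha_j-\alpha_1$ is a multiple of $c$. Subtracting a multiple of $p_cp_j$ from both sides, we may take $\alpha_j=\alpha_1$.

Put $m=(\beta_c+\alpha_1^{\mathrm T}p)/p_c\in\mathcal F$, and let $M$ have rows $\alpha_j'^{\mathrm T}$. Then $\beta+Mp=mp$. Therefore $X=(H_0+M-mI_n)P$ satisfies $X\varphi=R^{-1}\varphi$, and (A1) gives

$$\dot X=lX-(1+\dot m)P+(R^{-1}\varphi-X\varphi)\varphi^{\mathrm T}P=lX-(1+\dot m)P.$$

This contradicts Lemma 3(b).

**S3)** We first prove the claim under two conditions:

- **G1.** The functions $p_1,p_2$ have no common complex zero.
- **G2.** The vectors $a_1,\dots,a_{n-1},e_1$ are linearly independent.

*Step 1: duality.* Use the construction in S2 with $c=e_1$, $j=2$ and an arbitrary real multisine $\eta$. Denote the means of $\vartheta,\vartheta'$ by $v,v'$. In steady state,

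$$s=\eta p_2,\qquad s'=\eta p_1,\qquad y=Ds+\varphi^{\mathrm T}\big(v+\partial^{-1}(ps)\big),$$

and similarly for $y'$. Impose finitely many linear constraints on $(\eta,v,v',\theta,\theta')$: that $\langle ps\rangle=\langle ps'\rangle=0$, that $v_1=v_2'$, and that $y-\varphi^{\mathrm T}\theta$ and $y'-\varphi^{\mathrm T}\theta'$ are separated from $\varphi$. A solution with $\theta_1\ne\theta_2'$ proves the claim.

If there is none, $\theta_1-\theta_2'$ is a linear combination of the constraints:

$$\theta_1-\theta_2'=\langle f(\varphi^{\mathrm T}\theta-y)\rangle-\langle f'(\varphi^{\mathrm T}\theta'-y')\rangle+\lambda(v_1-v_2')+\alpha^{\mathrm T}\langle ps\rangle-\alpha'^{\mathrm T}\langle ps'\rangle.$$

Here $f,f'$ are real multisines with lines among the $\omega_k$. Varying $\theta,\theta'$ gives $\langle f\varphi\rangle=e_1$ and $\langle f'\varphi\rangle=e_2$. Put $h=\alpha+\partial^{-1}(f\varphi)$, and define $h'$ in the same way. Varying $\eta$ gives

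$$m:=\frac{h^{\mathrm T}p-Df}{p_1}=\frac{h'^{\mathrm T}p-Df'}{p_2}.$$

*Step 2: contradiction.* By G1, $m$ is entire. By Ritt's theorem [16], an entire quotient of multisines is a multisine. So $\rho=1+\dot m$ is a real multisine with mean one. By (A1), the vector $g=P(h-me_1)$ satisfies

$$\varphi^{\mathrm T}g=f,\qquad\dot g=lg-\rho Pe_1.$$

The analogous relations hold for $g'=P(h'-me_2)$.

At a zero of $D$ we have $p\ne0$. Hence $\mathrm{adj}\{\Psi\}=\xi\xi^{\mathrm T}$ for a vector $\xi$ with $\xi^{\mathrm T}\varphi\ne0$, and Jacobi's formula gives $\dot D=(\xi^{\mathrm T}\varphi)^2\ne0$. The zero is simple, so $\rho Pe_1=lg-\dot g$ has at most a simple pole there, and therefore none. Thus $\rho p_1=0$ at this point. Likewise $\rho p_2=0$, so $\rho=0$ by G1.

By Ritt's theorem, $\rho/D$ is a nonzero real multisine, so $\deg\rho\ge2\sigma>0$. The last row of the adapting matrix $L$ annihilates $a_1,\dots,a_{n-1}$, so G2 gives $(Le_1)_n\ne0$. Lemma 3(a) yields $\deg\rho-\nu_n=\deg f\le\nu_1$. Hence

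$$2\sigma\le\nu_1+\nu_n\le\sigma,$$

where the last inequality uses Lemma 1 and $n\ge2$. This contradicts $\sigma>0$.

*Step 3: G1 and G2 hold almost everywhere.* Regard $\mathcal A=[a_1\dots a_N]$ as a complex matrix of rank $n$. The amplitudes of real regressors fill an open dense part of a real form of $\mathbb C^{n\times N}$, and a complex submanifold of positive codimension meets that form in a null set. Condition G2 fails only on the zero set of a nonzero polynomial.

For G1, let $\mathcal C_N=[1/(l+\mathrm i(\omega_j+\omega_k))]_{j,k\le N}$, let $\mathbf 1$ be the vector of ones, and put

$$\pi(\mathcal A)=\mathrm{adj}\{\mathcal A\mathcal C_N\mathcal A^{\mathrm T}\}\mathcal A\mathbf 1.$$

Then $p(t)=\pi(\mathcal A\,\mathrm{diag}(e^{\mathrm i\omega_kt}))$. We claim that $\Sigma=\{\pi_1=\pi_2=0\}$ has codimension at least two. There are three cases.

1. Suppose $\pi\ne0$. The identity $\pi(L\mathcal A)=(\det L)^2L^{-\mathrm T}\pi(\mathcal A)$ shows that $\pi$ is a submersion there, which gives codimension two.
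2. Suppose $\mathcal A\mathbf 1=0$. This set has codimension $n\ge2$.
3. Suppose $\pi=0$ and $\mathcal A\mathbf 1\ne0$. Then $\mathcal A\mathcal C_N\mathcal A^{\mathrm T}$ has a null vector $\xi\ne0$ with $\xi^{\mathrm T}\mathcal A\mathbf 1=0$. The vector $x=\mathcal A^{\mathrm T}\xi$ satisfies $x^{\mathrm T}\mathbf 1=x^{\mathrm T}\mathcal C_Nx=0$. Since $\mathcal C_N$ is invertible and $N\ge3$, its direction has $N-3$ parameters. The row space of $\mathcal A$ contains $x$ and lies in the hyperplane annihilated by $\mathcal C_Nx$, which leaves $(n-1)(N-n-1)$ more. The total is $n(N-n)-2$, two less than for a general row space.

The matrices that violate G1 thus form a holomorphic image of $\Sigma\times\mathbb C$, whose dimension is at most $nN-1$. By stratification and the constant rank theorem, this image lies in countably many complex submanifolds of positive codimension. So G1 holds for almost all real regressors. ∎
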